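\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dd}{\,\mathrm d}

\title{Calibration with Memory for Multiobjective $f$-Divergence Optimization: Optimal Complexity and Local Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
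When one model is fitted to many targets, each true derivative evaluation sweeps over all of them. The CAL-$\alpha$-MODM method of Tang, Li, and Zhang reaches an $\eps$-stationary point in $O(\eps^{-2})$ sweeps and has local order $p$ with derivatives through order $p$. We calibrate separately at each sample point and retain earlier calibrations. For a class of analytic generators that includes Jensen--Shannon, $O(\log^2(1/\eps))$ sweeps then suffice. The local R-order rises to $(p+1+\sqrt{(p+1)^2+4})/2$, about $3.30$ for $p=2$, for arbitrary conflicting targets. Both results are optimal among deterministic sweep methods. For analytic models on finite grids, $O(\log\log(1/\eps))$ sweeps suffice even when the limit is degenerate.
\end{abstract}

{\small\tableofcontents}

\section{Introduction}

Given targets $P_1,\ldots,P_m$, a model $\{Q_\theta:\theta\in\R^d\}$, and a probability vector $\lambda$ of preferences, consider
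\begin{equation}
 \min_\theta\ F(\theta)=\sum_i\lambda_iD_f(P_i\|Q_\theta).
\end{equation}
The targets aggregate exactly when $f$ generates an $\alpha$-divergence. For other generators, \citet{tang} calibrate an aggregated predictor with true derivatives through order $p$. Their Theorem~6.2 gives $\norm{\nabla F}\le\eps$ after $O(\eps^{-2})$ evaluations, each visiting every target. Their Theorem~6.4 gives local order $p$ at nondegenerate minimizers. For $p=2$, their Proposition~6.5 raises the order to three when all targets equal the optimal model.

The starting observation here is that, at each sample point, the targets act through a function of \emph{one} variable: the model density at that point. Calibration in parameter space sums over sample points and loses this structure. If the summands are kept, every past evaluation improves a univariate interpolant, whatever $d$ is.

\paragraph{Contributions.}
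\begin{enumerate}[leftmargin=1.5em,itemsep=.15em]
\item \textbf{Optimal global complexity.} The number of sweeps falls from $O(\eps^{-2})$ to $O(\log^2(1/\eps))$, without convexity or bounded likelihood ratios (Theorem~\ref{thm:global}). A matching lower bound holds for Jensen--Shannon (Theorem~\ref{thm:lower-global}).
\item \textbf{Optimal local order for conflicting targets.} The same algorithm has R-order
\begin{equation}\label{eq:rhop}
 \rho_p=\tfrac12\bigl(p+1+\sqrt{(p+1)^2+4}\bigr)>p+1
\end{equation}
at nondegenerate limits (Theorem~\ref{thm:local}). Thus $p=2$ is faster than cubic without common matching. The resulting sweep count is optimal up to an additive constant (Theorem~\ref{thm:lower-local}).
\item \textbf{Degenerate limits.} The order exceeds one for every \L{}ojasiewicz exponent. On a finite grid, every analytic model with a compact level set needs only $O(\log\log(1/\eps))$ sweeps (Corollary~\ref{cor:analytic}).
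\end{enumerate}

\paragraph{Organization.}
The oracle and earlier work are described in Sections~\ref{sec:problem}--\ref{sec:related}. Sections~\ref{sec:models}--\ref{sec:theory} give the predictor, the algorithm, and the theorems. Sections~\ref{sec:extension}--\ref{sec:cost} treat less regular generators and cost. Longer proofs are in the appendices.

\section{Problem formulation}\label{sec:problem}

All laws have positive densities with respect to a measure $\mu$. We call sample points \emph{nodes}, and write $\bar p=\sum_i\lambda_ip_i$. Then
\begin{equation}
 F(\theta)=\int g_x(q_\theta(x))\dd\mu(x),\qquad
 g_x(q)=\sum_i\lambda_i\,qf\bigl(p_i(x)/q\bigr).
\end{equation}
The reverse orientation is obtained by replacing $f(u)$ with $uf(1/u)$, which preserves our assumptions on $f$. Fix $p\ge0$ and put $n=p+1$.

\begin{definition}[Sweep]
An \emph{order-$p$ sweep} takes a positive measurable function $z$ and returns $g_x^{(j)}(z(x))$ for all $x$ and $0\le j\le p$. A \emph{sweep method} knows $f$, the model, $\theta_0$, $\lambda$, and $\bar p$, and otherwise accesses the targets through sweeps. An \emph{$\eps$-solution} is a point with $F(\theta)\le F(\theta_0)$ and $\norm{\nabla F(\theta)}\le\eps$.
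\end{definition}

A sweep evaluates $f$ and $p$ derivatives once per target and node. This is the work that one order-$p$ calibration in \citet{tang} spends on the targets under explicit summation. We keep the nodewise results, and we allow $z$ to lie outside the model. As in that paper, oracles are exact and any $\alpha$-barycenters are cached in a setup pass. For Jensen--Shannon we cache only $\bar p$.

\section{Related work}\label{sec:related}

\paragraph{Black-box complexity.}
With derivatives through order $p$, the optimal evaluation exponent is $(p+1)/p$ \citep{birgin,carmon}. For finite sums and $p\ge2$, \citet{wu} prove that $\Theta(m+m^{1-1/(2p)}\eps^{-(p+1)/p})$ component calls are necessary and sufficient. Our $O(m\log^2(1/\eps))$ target visits are possible because we use the form of the integrand. Locally, tensor methods have order $\gamma p$ under uniform convexity of degree $1+1/\gamma$, provided $\gamma p>1$ \citep{doikov,welzel}. Our order exceeds $1+\gamma p$ for every $\gamma\in(0,1]$.

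\paragraph{Memory and separability.}
Maintaining one model per summand is the idea of partitioned quasi-Newton methods \citep{griewank}. The numbers $\rho_p$ are known as limiting orders of \emph{univariate} interpolatory minimization \citep{tamir,barzilai,cassel}. Optimality of interpolation for root finding is due to \citet{brent}. We attain $\rho_p$ in every dimension and prove its optimality within the Jensen--Shannon class. Our analysis also uses relative gradient errors \citep{carter} and the finite-length argument of \citet{absil}.

\paragraph{Fixed approximations.}
Divergences can be approximated by feature maps \citep{vedaldi} or, with root-exponential error, by rational generators \citep{faust}. Such rates go back to \citet{newman}. \citet{jadbabaie} reduce finite-sum cost by interpolating in the data. Our survey sweeps are a nonadaptive approximation of this classical kind. Theorem~\ref{thm:lower-global} shows that their rate cannot be improved in the worst case, even by an adaptive method that seeks only stationarity. Its proof uses hidden paths \citep{hirsch,vavasis} and the separator adversary of \citet{llewellyn}.

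\section{Nodewise calibrated predictors}\label{sec:models}

\subsection{Exact aggregation and the residual}

\begin{assumption}[Generator]\label{ass:f}
We have $f=f_0+h$, where $f_0$ is a finite linear combination of real powers of $u$, $u\log u$, and $\log u$. The function $h$ extends holomorphically to a sector $|\arg u|<\beta$, on which $|h(u)|\le M(|u|^\delta+|u|^{1-\delta})$ for some $\delta\in(0,\frac12]$.
\end{assumption}

This covers every generator tested by \citet{tang}. The $\alpha$-divergences, KLChi, and KL4 have $h=0$. Jensen--Shannon (JS) has
\[
 f_0(u)=(1+u)\log2,\qquad h(u)=-u\log(1+1/u)-\log(1+u),
\]
with $\beta=\pi/2$ and $\delta=1/2$.

The part $\Acal=\sum_i\lambda_iD_{f_0}(P_i\|Q_\theta)$ depends on the targets only through finitely many weighted sums of $p_i^r$, $p_i\log p_i$, and $\log p_i$ \citep[Theorem~4.2]{tang}. Put $s_\theta=\log(q_\theta/\bar p)$. Then
\begin{equation}\label{eq:split}
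 F(\theta)=\Acal(\theta)+\int\psi_x(s_\theta(x))\dd\mu,\qquad
 \psi_x(s)=\sum_i\lambda_i\bar pe^s\,h\Bigl(\frac{p_i}{\bar pe^s}\Bigr).
\end{equation}
A sweep reveals $\psi_x,\ldots,\psi_x^{(p)}$ at the \emph{site} $\log(z(x)/\bar p(x))$.

\begin{lemma}[Residual derivatives]\label{lem:derivatives}
Let $W_x(s)=\bar p(x)(1+e^s)e^{-\delta|s|}$. There is $A=A(f)\ge1$ such that
\[
 \sup_{|s'-s|\le1}|\psi_x^{(r)}(s')|\le(r-1)!\,A^rW_x(s)\qquad(r\ge1,\ s\in\R).
\]
\end{lemma}
\begin{proof}
For $|\Im s|<\beta$, Jensen's inequality for the powers $\delta$ and $1-\delta$ gives
\[
 |\psi_x(s)|\le M\bar p\,(e^{(1-\delta)\Re s}+e^{\delta\Re s})\le2MW_x(\Re s).
\]
The function $\log W_x$ is $2$-Lipschitz. Cauchy's estimate on discs of radius $\beta/2$ therefore bounds the supremum by $Cr!(2/\beta)^rW_x(s)$. Take $A$ large.
\end{proof}

\subsection{Calibration with memory}

Suppose that $T$ sweeps have used distinct sites at each node. Given $x$ and $s$, list each site $n$ times, in order of distance from $s$, breaking ties by age. Let $d_1\le\cdots\le d_{nT}$ be the distances. Call $r$ \emph{admissible} if $r=1$, or if $r\le nT$ and $d_r\le1$.

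\begin{definition}[Predictor and certificate]
Set
\[
 b_x(s)=W_x(s)\min_{r\text{ admissible}}A^rd_2\cdots d_r.
\]
For the least minimizing $r$, let $\pi_x(s)$ be the derivative at $s$ of the Hermite polynomial of $\psi_x$ on the first $r$ entries. For $r=1$ it is zero. Define
\begin{align*}
 V(\theta)&=\nabla\Acal(\theta)+\int\pi_x(s_\theta(x))\nabla\log q_\theta(x)\dd\mu,\\
 U(\theta)&=\int b_x(s_\theta(x))\norm{\nabla\log q_\theta(x)}\dd\mu.
\end{align*}
\end{definition}

Neither quantity requires further access to the targets.

\begin{theorem}[Model error]\label{thm:model}
If~\eqref{eq:split} can be differentiated under the integral, then $\norm{\nabla F-V}\le U$. Moreover, if some $r$ listed entries are within distances $e_1\le\cdots\le e_r$ of $s$, then
\begin{equation}\label{eq:product}
 b_x(s)\le A^rW_x(s)\,e_2\cdots e_r.
\end{equation}
\end{theorem}
\begin{proof}
Let $H$ interpolate $\psi_x$ at the selected entries $y_1\le\cdots\le y_r$, where $r\ge2$. By Rolle's theorem, $H'$ interpolates $\psi_x'$ at $r-1$ points $\zeta_i\in[y_i,y_{i+1}]$, counted with multiplicity. Since $\deg H'\le r-2$, the interpolation remainder gives
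\begin{equation}\label{eq:hermite}
 |\psi_x'(s)-H'(s)|\le\frac{\sup|\psi_x^{(r)}|}{(r-1)!}\prod_{i<r}\max\{|s-y_i|,|s-y_{i+1}|\},
\end{equation}
with the supremum over the convex hull of $s$ and the $y_i$. The sequence $|s-y_i|$ first decreases and then increases, so the product equals $d_2\cdots d_r$. Lemma~\ref{lem:derivatives} yields $|\psi_x'-\pi_x|\le b_x$, also when $r=1$. Integration proves the first claim.

For the second, $d_i\le e_i$, so $r'=\max\{1,\#\{i:e_i\le1\}\}$ is admissible. Each remaining factor $Ae_i$ with $i>r'$ is at least one.
\end{proof}

\section{The algorithm}

To \emph{sweep at $y$ with width $\eta>0$} after $T$ earlier sweeps, use at node $x$ the first unused site among $y(x)+j\eta/(T+1)$, $0\le j\le T$. There are two kinds of sweep.
\begin{itemize}[itemsep=.1em]
\item An \emph{anchor} sweeps at $s_\theta$ with width $U(\theta)$.
\item A \emph{survey} sweeps at the constant $j/(2A)$ with width $1/(2A)$. Here $j$ is the next term of the sequence $0;\ -1,0,1;\ -2,\ldots,2;\ \ldots$
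\end{itemize}

\begin{center}
\fbox{\begin{minipage}{.94\linewidth}
\textbf{Algorithm 1: Calibration with memory}
\begin{enumerate}[leftmargin=1.4em,itemsep=.05em]
\item Given $\theta_0$, $\eps\ge0$, and a Lipschitz bound $L$ for $\nabla F$, cache $\bar p$ and the aggregates defining $\Acal$. Set $\theta=\theta_0$ and $t=0$.
\item Compute $V=V(\theta)$ and $U=U(\theta)$. If $\norm V+U\le\eps$, return $\theta$.
\item If $4U\le\norm V$, take the \emph{step} $\theta\leftarrow\theta-V/L$.
\item Otherwise, if $U\le2^{-t-1}$, make an anchor and increase $t$ by one. If neither test holds, make a survey.
\item Go to 2.
\end{enumerate}
\end{minipage}}
\end{center}

The certificate replaces the true-objective acceptance test, and no subproblem is solved globally. Every run is an initial segment of the run with $\eps=0$.

\section{Convergence and optimality guarantees}\label{sec:theory}

\subsection{Exact-oracle assumptions}

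\begin{assumption}[Model regularity]\label{ass:model}
\leavevmode
\begin{enumerate}[label=(A\arabic*),itemsep=.1em]
\item The set $\Lcal=\{F\le F(\theta_0)\}$ is compact, and $\nabla F$ is $L$-Lipschitz on an open set $\mathcal D\supset\Lcal$.
\item Each $q_\theta(x)$ is $C^1$ on $\mathcal D$. Some measurable $S\ge1+\sup_{\mathcal D}\norm{\nabla\log q_\theta}$ satisfies $\int(\bar p+\sup_{\mathcal D}q_\theta)S\dd\mu<\infty$.
\end{enumerate}
\end{assumption}

Condition (A2) and Lemma~\ref{lem:derivatives} justify differentiating~\eqref{eq:split}. Define the score moments
\[
 G_k=\sup_{\theta\in\Lcal}\int(\bar p+q_\theta)S^k\dd\mu\ \ge2.
\]
On a finite grid, (A2) holds for every positive $C^1$ model after shrinking $\mathcal D$, and $G_k\le2(\max S)^k$. Assumptions~\ref{ass:f} and~\ref{ass:model} are in force in the next two subsections, whose theorems are proved in Appendix~\ref{app:upper}.

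\subsection{Global complexity and Pareto stationarity}

\begin{theorem}[Global convergence and complexity]\label{thm:global}
For every $p\ge0$ and $\eps\in(0,1]$, Algorithm~1 returns an $\eps$-solution after at most
\begin{equation}
 C_f\log^2(G_1/\eps)
\end{equation}
sweeps, where $C_f$ depends only on $f$. It takes at most $7L(F(\theta_0)-\min F)\eps^{-2}$ steps, none of which visits a target. For $\eps=0$, it stops at a stationary point or $\nabla F\to0$ along the run.
\end{theorem}

If the component objectives are $C^1$ and all $\lambda_i>0$, every accumulation point is therefore Pareto stationary with multiplier $\lambda$.

\subsection{Local convergence order}

\begin{theorem}[Local order]\label{thm:local}
Suppose that $G_k\le e^{\Lambda k^2}$ for all $k\ge1$. Let $\theta^\star$ be an accumulation point of the zero-tolerance run near which
\begin{equation}\label{eq:loj}
 |F(\theta)-F(\theta^\star)|\le c\norm{\nabla F(\theta)}^{1+\gamma},\qquad0<\gamma\le1.
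\end{equation}
Let $\rho>1+\gamma p$ be the positive root of $\rho^2=(1+\gamma p)\rho+\gamma$. Then the run converges to $\theta^\star$, and every iterate after the $T$th sweep satisfies
\[
 \norm{\theta-\theta^\star}\le C\exp(-\rho^T/C).
\]
With tolerance $\eps\in(0,1]$, the number of sweeps is at most
\begin{equation}\label{eq:loglog}
 \log_\rho\log(5/\eps)+C'.
\end{equation}
If~\eqref{eq:loj} holds throughout $\Lcal$, then $C'$ depends only on $f,p,\Lambda,c,\gamma$.
\end{theorem}

If $F$ is $C^2$ and $\nabla^2F(\theta^\star)$ is nonsingular, then $\gamma=1$ and $\rho=\rho_p$. No closeness of the targets to each other or to the model is required.

\begin{corollary}[Analytic models]\label{cor:analytic}
If the sample space is finite and $q_\theta$ is real analytic in $\theta$, Algorithm~1 uses $O(\log\log(1/\eps))$ sweeps, with a problem-dependent constant.
\end{corollary}
\begin{proof}
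The moment condition holds and $F$ is real analytic. The gradient inequality of \citet{loj} states that such a function satisfies~\eqref{eq:loj} near each stationary point, for some $\gamma\in(0,1]$.
\end{proof}

\subsection{Matching lower bounds}

The following results concern JS with uniform preferences and any fixed $p\ge0$. Computation between sweeps is unrestricted. Appendix~\ref{app:lower} contains the proofs.

\begin{theorem}[Optimality of the global bound]\label{thm:lower-global}
There is $c_p>0$ with the following property. For every small $\eps$, there are a $C^\infty$ model on a sample space of bounded size, with $\norm{\nabla\log q_\theta}\le1$, and a starting point $\theta_0$. For all large $m$, every deterministic sweep method using at most $c_p\log^2(1/\eps)$ sweeps fails to return an $\eps$-solution on some instance of this model with $m$ targets. That instance satisfies Assumption~\ref{ass:model} with $G_1=4$.
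\end{theorem}

For the local bound, take three nodes of mass $1/3$, the starting point $\theta_0=0$, and
\begin{equation}\label{eq:class}
 p_i=(1-\tau_i,1+\tau_i,1),\quad|\tau_i|\le\tfrac12,\quad\sum_i\tau_i=0,\qquad
 q_\theta=(1+\xi,1,1-\xi),\quad\xi=\tanh\theta.
\end{equation}

\begin{theorem}[Optimality of the order]\label{thm:lower-local}
Let $T_m(\eps)$ be the least number of sweeps with which a deterministic sweep method finds an $\eps$-solution of every instance~\eqref{eq:class} with $m$ targets. As $\eps\to0$,
\[
 \sup_mT_m(\eps)=\log_{\rho_p}\log(1/\eps)+O(1).
\]
\end{theorem}

\begin{table}[ht]
\centering\small
\caption{Guarantees per sweep. The earlier local orders are Q-orders. Ours are R-orders.}
\begin{tabular}{@{}lll@{}}
\toprule
Notion&\citet{tang}&This paper\\
\midrule
Global complexity&$O(\eps^{-2})$&$\Theta(\log^2(1/\eps))$\\
Local order, $p=1$&not stated&$2.414\ldots$\\
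Local order, $p=2$&$2$, or $3$ at common matching&$3.302\ldots$\\
Local order, $p=3$&$3$&$4.236\ldots$\\
Local order, degenerate limit&not stated&greater than $1+\gamma p$\\
\bottomrule
\end{tabular}
\end{table}

\section{Extension to finitely smooth generators}\label{sec:extension}

A routine modification retains part of the gain without analyticity. Let the sample space be finite, let $p\ge1$, and let $f\in C^r(0,\infty)$ with $r\ge p+1$. Take $f_0=0$. Suppose that bounds $|s_\theta(x)|\le R$ on $\Lcal$ and $|\psi_x^{(r)}|\le M$ on $[-R,R+1]$ are known.

\begin{proposition}
Under Assumption~\ref{ass:model}, $O(\eps^{-1/(r-1)})$ sweeps suffice. If $p+2\le r\le2p+2$, the R-order at a nondegenerate limit is at least the positive root of $z^2=pz+r-p-1$.
\end{proposition}
\begin{proof}
Begin with $r$ surveys, and always interpolate at the $r$ nearest entries. By~\eqref{eq:hermite}, $b_x=Md_2\cdots d_r$ is a valid error bound. Let survey round $i\ge0$ place a site in each of $2^i$ equal cells of $[-R,R]$. After that round, fewer than $2^{i+1}$ surveys have been made and $U=O(2^{-i(r-1)})$. Use this in place of~\eqref{eq:survey} in Appendix~\ref{app:upper}.

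For the local claim, select $n$ copies of the latest anchor and $r-n$ copies of the preceding one. The bracket in~\eqref{eq:recursion} becomes $pa_i+(r-n)a_{i-1}$. The induction there then applies with $\gamma=1$ and $\chi(z)=p/z+(r-n)/z^2$.
\end{proof}

\section{Computational scope}\label{sec:cost}

On $K$ nodes and for fixed $f$ and $p$, a total of $T$ sweeps costs $O(mKT)$ operations and $O(KT)$ storage. Given the model densities and scores, divided differences evaluate $V$ and $U$ in $O(K(T^2+d))$ operations. The worst-case number of steps is still $O(\eps^{-2})$, but it is no longer multiplied by $m$.

\section{Discussion and conclusion}

Nodewise memory attains both the optimal worst-case sweep complexity and the optimal local order. Compared with \citet{tang}, the main theorems require an analytic generator, a known bound $L$, stored nodewise data, and score moments on infinite sample spaces. The analysis assumes exact arithmetic. Closely spaced sites may require extra precision, and no experiments are reported. The lower bounds do not cover randomized methods or methods that cache other statistics of the targets.

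\appendix

\section{Proofs of the convergence guarantees}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:global}}

\paragraph{Steps.}
At a step, Theorem~\ref{thm:model} gives $\langle\nabla F,V\rangle\ge\frac34\norm V^2$ and $\norm{\nabla F}\le\frac54\norm V$. For $0\le\sigma\le1/L$, as long as the segment remains in $\mathcal D$,
\[
 F(\theta-\sigma V)\le F(\theta)-\sigma\norm V^2/4.
\]
By continuity the whole segment stays in $\Lcal$. Its endpoint $\theta^+$ satisfies
\begin{equation}\label{eq:descent}
 F(\theta)-F(\theta^+)\ge\frac{\norm V^2}{4L}\ge\tfrac15\norm{\nabla F(\theta)}\,\norm{\theta^+-\theta}.
\end{equation}
The stopping test failed, so $\norm V>4\eps/5$. This proves the step count.

\paragraph{Sweeps.}
Whenever a sweep is triggered, $\norm V<4U$. Hence
\begin{equation}\label{eq:trigger}
 U>\eps/5,\qquad\norm{\nabla F(\theta)}\le5U.
\end{equation}
The $t$th anchor requires $U\le2^{-t}$, so there are at most $\log_2(5/\eps)$ anchors.

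After $\ell^2$ surveys, the cell $[j/(2A),(j+1)/(2A))$ contains at least $\ell-|j|$ sites at every node. Let $s$ lie in this cell. If $|j|\le\ell/2$, then~\eqref{eq:product} gives $b_x(s)\le2^{1-\ell/2}AW_x(s)$. Otherwise $|s|\ge(\ell/2-1)/(2A)$, and we use $b_x\le AW_x$. In both cases $b_x(s)\le Ce^{-c\ell}\bar p(1+e^s)$, with constants depending only on $f$. Therefore
\begin{equation}\label{eq:survey}
 \sup_{\Lcal}U\le CG_1e^{-c\ell}.
\end{equation}
For $\eta\le1$, at most $C\log^2(G_1/\eta)$ surveys can thus be triggered with $U>\eta$. Take $\eta=\eps/5$.

\paragraph{Zero tolerance.}
If there are infinitely many steps, then~\eqref{eq:descent} makes the squared gradient norms at those steps summable. Suppose instead that there are finitely many steps and the run never stops. Then $\norm V+U$ is always positive, and it falls below every $\eps>0$ by the first part of the theorem. For small $\eps$ this occurs at the last iterate, which is therefore stationary.\qed

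\subsection{Proof of Theorem~\ref{thm:local}}

\paragraph{Remaining path length.}
Put $\Delta(\theta)=F(\theta)-F(\theta^\star)$ and $b=\gamma/(1+\gamma)$. Along the run, $\Delta$ decreases to zero. For a step starting where~\eqref{eq:loj} holds, concavity and~\eqref{eq:descent} give
\[
 \Delta(\theta)^b-\Delta(\theta^+)^b\ge\tfrac b5c^{-1/(1+\gamma)}\norm{\theta^+-\theta}.
\]
Sum these inequalities from an iterate sufficiently close to $\theta^\star$. The path never leaves the neighborhood and has finite length, so it converges to $\theta^\star$. From any subsequent iterate $\theta$, the remaining length is at most $C\Delta(\theta)^b\le C\norm{\nabla F(\theta)}^\gamma$. Let $t_0$ be the number of anchors made before this stage. If~\eqref{eq:loj} holds on $\Lcal$, take $t_0=0$.

Let $U_t\le2^{-t}$ be the certificate that triggered anchor $t$, and let $y_t(x)$ be its site. By~\eqref{eq:trigger} and the choice of width, for $t>t_0$ every later iterate satisfies
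\begin{equation}\label{eq:sites}
 \norm{\theta-\theta^\star}\le C_1U_t^\gamma,\qquad|s_\theta(x)-y_t(x)|\le C_1S(x)U_t^\gamma,
\end{equation}
where $C_1\ge1$ depends only on $c$ and $\gamma$.

\paragraph{The recursion.}
Let $t_1\ge t_0$, and suppose that $U_{t_1+j}\le e^{-a_j}$ for $1\le j\le i$, with $a_j$ increasing. Apply~\eqref{eq:product} to the $ni$ entries from these anchors. The omitted distance is one copy of the latest. After integration, every certificate following anchor $t_1+i$ satisfies
\begin{equation}\label{eq:recursion}
 U\le\exp\Bigl(Di^2-\gamma\Bigl[pa_i+n\sum_{j<i}a_j\Bigr]\Bigr).
\end{equation}
Here $D$ is chosen so that $(AC_1)^{ni}G_{ni}\le e^{Di^2}$. It does not depend on $t_1$.

The function $\chi(z)=\gamma\bigl(p+n/(z-1)\bigr)/z$ strictly decreases on $(1,\infty)$, and $\chi(\rho)=1$. Also
\[
 \gamma\Bigl[pz^i+n\sum_{j=1}^{i-1}z^j\Bigr]=\chi(z)z^{i+1}-\frac{\gamma nz}{z-1}.
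\]
Set $\sigma=(1+\rho)/2$ and $a_i=\rho^i+\sigma^i$. The exponent in~\eqref{eq:recursion} is then
\[
 -a_{i+1}-(\chi(\sigma)-1)\sigma^{i+1}+Di^2+O(1).
\]
Since $\chi(\sigma)>1$, this is at most $-a_{i+1}$ for all $i\ge i_0$, with $i_0$ independent of $t_1$.

Choose $t_1\ge t_0$ with $t_1\log2\ge a_{i_0}$. The bound $U_{t_1+i}\le e^{-a_i}$ holds for $i\le i_0$ because $U_t\le2^{-t}$. By induction it holds for every later anchor that occurs. Moreover, for $i\ge i_0$, all certificates after anchor $t_1+i$ are at most $e^{-a_{i+1}}$.

\paragraph{Counting.}
Choose $i_1\ge i_0$ such that $a_{i+1}\ge(t_1+i+1)\log2$ for all $i\ge i_1$. No survey follows anchor $t_1+i_1$. Earlier surveys have $U>2^{-t_1-i_1}$, so~\eqref{eq:survey} bounds their number by a constant. Anchor $t_1+i$ requires $\eps/5<e^{-\rho^i}$, which proves~\eqref{eq:loglog} with the stated dependence of $C'$. The distance bound follows from~\eqref{eq:sites}.\qed

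\section{Proofs of the lower bounds}\label{app:lower}

Unless stated otherwise, constants $c,C>0$ depend only on $p$ and may change between occurrences.

\subsection{Indistinguishable targets}

The JS integrand is $k(z,q)=z\log z+q\log q-(z+q)\log\frac{z+q}2$. It is symmetric, and $\partial_z^2k=1/z-1/(z+q)$.

Fix $a\in[\frac12,1)$. A \emph{pair} consists of two nodes of equal mass, at which target $i$ has densities $1-\tau_i$ and $1+\tau_i$, with $|\tau_i|\le a$. Its two node functions are $\int k(1\mp\tau,q)\dd\nu(\tau)$, where $\nu$ is the empirical law of the $\tau_i$. We first work with \emph{regular} laws $\nu$, meaning those with mean zero and density at least $1/(4a)$ on $[-a,a]$.

For $q\ge0$, define $w(q)\in(0,1)$ by $1+q=\frac a2(w+w^{-1})$. Put $w_0=w(0)$, so that $w(q)<w_0$ for $q>0$.

\begin{lemma}[Perturbations]\label{lem:perturb}
Let $Y$ be holomorphic near the closed unit disc and real on the real axis. Put
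\[
 \Pi(w)=w(1-w^2)^4(w_0^2-w^2)Y(w).
\]
There is a function $\varphi_Y$ on $[-a,a]$, linear in $Y$, with zero integral and zero first moment, such that $\norm{\varphi_Y}_\infty\le C\norm Y_{C^2(|w|=1)}$ and
\[
 \int k(1-\tau,q)\varphi_Y\dd\tau=\Pi(w(q)),\qquad
 \int k(1+\tau,q)\varphi_Y\dd\tau=-\Pi(-w(q)).
\]
\end{lemma}
\begin{proof}
Write $\tau=a\cos\vartheta$ with $0\le\vartheta\le\pi$, and set $\phi(\tau)=\pi^{-1}\Im\Pi(e^{i\vartheta})$. Let $z=\frac a2(w+w^{-1})$ with $w$ real and $0<|w|<1$. The classical identity $\int_{-a}^a\sin(j\vartheta)(z-\tau)^{-1}\dd\tau=\pi w^j$, for $j\ge1$, gives
\[
 \int\frac{\phi(\tau)}{z-\tau}\dd\tau=\Pi(w).
\]
We have $\phi=\frac{16}\pi\sin^4\vartheta\,\Im\bigl(e^{5i\vartheta}Y(e^{i\vartheta})\bigr)$ and $\partial_\tau=-(a\sin\vartheta)^{-1}\partial_\vartheta$. Thus $\phi$ and $\phi'$ vanish at $\pm a$, and $|\phi''|\le C\norm Y_{C^2}$. Set $\varphi_Y=-\phi''$ and integrate by parts twice. The first two moments vanish, and the two displayed integrals equal $\Pi(w(q))-\Pi(w_0)$ and $\Pi(-w_0)-\Pi(-w(q))$. Finally, $\Pi(\pm w_0)=0$.
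\end{proof}

\begin{lemma}[Finitely many targets]\label{lem:finite}
Fix $a,T,p$, a compact interval $I\subset(0,\infty)$, and $\eta>0$. There is $m_0$ such that the following holds for every $m\ge m_0$, every regular $\nu$, and any $T$ sweeps. Some uniform law on $m$ points, with repetitions allowed, has mean zero, gives the same answers as $\nu$, and has node functions within $\eta$ of those of $\nu$ in $C^1(I)$.
\end{lemma}
\begin{proof}
We use Theorem~4 of \citet{kane}. On a path-connected probability space, let $\mathcal V$ be a space of bounded continuous mean-zero functions of dimension $0<M<\infty$. Put $K=\sup_{u\in\mathcal V\setminus\{0\}}\sup u/|\inf u|$. For every integer $m>(M-1)(K+1)$, there are $m$ points on which each $u\in\mathcal V$ sums to zero.

Take the mean-zero functions in the span of the $2nT$ answer integrands and the polynomials of degree at most $D\ge1$. By uniform polynomial approximation in $\tau$, matching these polynomials ensures the $C^1(I)$ bound once $D=D(a,I,\eta)$ is large.

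It remains to bound $K$ independently of $\nu$ and the queries. For each $u\in\mathcal V$, the derivative $u''$ is a polynomial divided by $\prod_j(1-e_j\tau)$, where $|e_j|\le1$. Both degrees are bounded in terms of $D,T,p$. Normalize the vector formed by $u(0)$, $u'(0)$, and the numerator coefficients. Since $a<1$, all normalized functions of this form constitute a compact subset of $C[-a,a]\setminus\{0\}$. Hence $\norm u_\infty\le C_*\norm u_{L^1}$ with $C_*=C_*(a,D,T,p)$. As $|\inf u|\ge\frac12\int|u|\dd\nu\ge\norm u_{L^1}/(8a)$, we obtain $K\le8C_*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower-local}}

\paragraph{Upper bound.}
Up to a constant, $3F=\int k(1-\tau,1+\xi)\dd\nu+k(1,1-\xi)$. This expression is $\frac16$-strongly convex in $\xi$ and is below $0.09$ at $\xi=0$. Its last term exceeds $0.16$ near $\xi=\pm1$. All level sets therefore lie in one compact interval of $\theta$. On that interval, Assumption~\ref{ass:model}, the moment condition, and~\eqref{eq:loj} with $\gamma=1$ hold uniformly. Theorem~\ref{thm:local} gives the upper bound. Also, every $\eps$-solution is within $C\eps$ of the minimizer.

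\paragraph{Consistent minimizers.}
Take $a=1/2$, and regard $3F$ as a function $\Phi$ of $w=w(1+\xi)$. Adding $\varphi_Y$ to the density of $\nu$ adds $\Pi$ and a constant to $\Phi$. Start from the uniform law. Choose a small compact interval $I\subset(0,w_0)$ around its minimizer $x_0$. There is $\eta_0>0$ such that, whenever the total perturbation has $\norm Y_{C^2(|w|\le1)}\le\eta_0$, the law is regular, its minimizer is interior to $I$, and $0<\Phi''\le C$ on $I$.

Let $y_j$ and $y_j'$ be the $w$-coordinates of the $j$th query at the first and second nodes. The third node reveals nothing. After $t$ answers, let $x_t$ be the current minimizer, and put
\[
 \omega_t(w)=\prod_{j\le t}(w-y_j)^n,\qquad
 \mathsf a_t=|\omega_t(x_t)|,\qquad\mathsf b_t=\mathsf a_t+|\omega_t'(x_t)|.
\]
For affine $l$, the perturbation $Y=l\,\omega_t\prod_{j\le t}(w+y_j')^n$ preserves all $t$ answers. Its norm is at most $2^{-t-1}\eta_0$ if the coefficients of $l$ are at most $C^{-t-1}$ in modulus.

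Write $\Pi=l\,\Omega_t\omega_t$. On $I$ we have $\Omega_t\ge C^{-t-1}$ and $|\Omega_t'|\le C^{t+1}$. We may therefore prescribe the value and derivative of $l\,\Omega_t$ at $x_t$, with arbitrary signs and modulus $C^{-t-1}$. This achieves $\Pi'(x_t)=C^{-t-1}\mathsf b_t$.

Now scale this perturbation by a factor in $[-1,1]$. The minimizer moves continuously, and $\Phi''\le C$ bounds its displacement from below at the two extremes. Thus every point within
\[
 r_t=C^{-t-1}\mathsf b_t
\]
of $x_t$ is the minimizer for a regular law consistent with the answers.

\paragraph{The adversary.}
Suppose the next query $y_{t+1}$ is announced. Put $h=2r_t/(3(t+2))$. The interval $[x_t-r_t,x_t+r_t]$ has an open subinterval of length $3h$ containing none of $y_1,\ldots,y_{t+1}$. Let $I'$ be its closed middle third, and let $D\ge h$ be the distance from $I'$ to $y_{t+1}$. For $x\in I'$,
\[
 |x_t-y_j|\le(2t+4)|x-y_j|,\qquad
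 \Bigl(\frac{\omega_{t+1}'}{\omega_{t+1}}\Bigr)'(x)=-n\sum_{j\le t+1}\frac1{(x-y_j)^2}\le-\frac1{4D^2}.
\]
At one endpoint of $I'$, therefore, $|\omega_{t+1}'/\omega_{t+1}|\ge h/(8D^2)$. Perturb the law so that this endpoint becomes the minimizer $x_{t+1}$, and then answer the query. We obtain
\[
 \mathsf a_{t+1}\ge(2t+4)^{-nt}\mathsf a_tD^n,\qquad\mathsf b_{t+1}\ge\mathsf a_{t+1}h/(8D^2).
\]

\paragraph{The potential.}
Let $\rho=\rho_p$ and $\Psi_t=\mathsf a_t\mathsf b_t^{\rho-1}$, so that $\Psi_0=1$. The identity $n\rho=\rho^2-1$ gives $n\rho-2(\rho-1)=(\rho-1)^2$. Using $D\ge h$ and then the definition of $h$,
\[
 \Psi_{t+1}\ge e^{-C(t+1)^2}\mathsf a_t^\rho D^{(\rho-1)^2}h^{\rho-1}
 \ge e^{-C(t+1)^2}\mathsf a_t^\rho h^{\rho(\rho-1)}
 \ge e^{-C(t+1)^2}\Psi_t^\rho.
\]
Since $\sum_tt^2\rho^{-t}<\infty$, it follows that $\Psi_T\ge\exp(-C\rho^T)$. Moreover $\Psi_T\le\mathsf b_T^\rho$, so $r_T\ge\exp(-C\rho^T)$.

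After $T$ sweeps, two regular laws with minimizers $x_T\pm r_T$ give identical answers. The coordinates $w$ and $\theta$ are bi-Lipschitz equivalent on $I$. For large $m$, Lemma~\ref{lem:finite} and strong convexity give two instances~\eqref{eq:class} with these answers and with minimizers at least $\exp(-C\rho^T)$ apart. A common $\eps$-solution forces $\eps\ge\exp(-C\rho^T)$. Hence $T\ge\log_\rho\log(1/\eps)-O(1)$.\qed

\subsection{Proof of Theorem~\ref{thm:lower-global}}

Let $\ell$ be a large even integer and $N=\ell^2$. We encode a hidden path in an $N$-vertex graph at amplitude $e^{-O(\ell)}$, in such a way that $T$ sweeps expose only $O(T)$ vertices.

\paragraph{The graph.}
Take a cubic graph on $\{1,\ldots,N\}$ in which every set $X$ of at most $N/2$ vertices has at least $c|X|$ outgoing edges. Such graphs exist for all large even $N$ \citep{bollobas}. For small $c_0>0$, deleting at most $c_0N$ vertices leaves a component with more than $N/2$ vertices. Otherwise some union of components would have size between $N/4$ and $N/2$ and at most $3c_0N$ outgoing edges.

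Attach a new path $v_1,\ldots,v_8$ by an edge from $v_8$ to vertex $1$. A \emph{route} is a simple path $P=(v_1,\ldots,v_J)$ beginning with these eight vertices. Let $d=N+8$, and index the standard basis $(\mathbf e_v)$ of $\R^d$ by the vertices.

\paragraph{A valley along each route.}
Let $\beta(t)=\exp(-1/(4-t^2))$ for $|t|<2$, and let it be zero elsewhere. Define
\[
 \Gamma(t)=\sum_{i\le J}\beta(t-i)\mathbf e_{v_i},\qquad2\le t\le J-1.
\]
This curve is regular and injective. Its arcs $\Gamma([i,i+1])$ are congruent, and points with parameters at least four apart are orthogonal. By compactness, uniformly in $P$,
\[
 \norm\Gamma,\norm{\Gamma'}\ge c,\qquad\norm{\Gamma''}\le C,\qquad
 \norm{\Gamma(t)-\Gamma(t')}\ge c\min\{1,|t-t'|\}.
\]
Its normal discs of a small absolute radius $\varrho$ thus form a tubular neighborhood. There the parameter $t(\theta)$ and the squared normal distance $D(\theta)$ are smooth. Their gradients are orthogonal, and $c\le\norm{\nabla t}\le C$.

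Fix a smooth nondecreasing $\zeta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. In the tube set
\[
 E_P=-(t-3)\,\zeta(t-3)\,\zeta(J-2-t)\,\zeta(2-8D/\varrho^2),
\]
and extend $E_P$ smoothly by zero. The point $\theta_0=\Gamma(5)$ does not depend on $P$, and $E_P(\theta_0)=-2$. The \emph{end zone} of $P$ is the part of the tube with $J-4\le t\le J-2$.

If $E_P<-1$, then $4<t<J-2$ and the last factor exceeds $1/d$. Orthogonality of the two gradients gives
\begin{equation}\label{eq:valley}
 E_P(\theta)<-1\ \Longrightarrow\ \norm{\nabla E_P(\theta)}\ge c/d\ \text{ or }\ \theta\text{ is in the end zone.}
\end{equation}
The end zone surrounds an arc in the span of the last six vertices. For small $\varrho$, end zones are therefore at least $c$ apart whenever the last vertices have graph distance greater than ten.

Appending a vertex $v_j$ to a route changes $E_P$ by $jZ+Z'$. Here $Z$ and $Z'$ are supported in the new end zone, are $O(1)$ in $C^1$, and depend only on $(v_{j-5},\ldots,v_j)$. Attach these two functions to $v_j$. Degrees are bounded, so each vertex receives $O(1)$ functions. A greedy coloring with $K=O(1)$ colors separates all functions attached to vertices at distance at most ten. Telescoping gives
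\begin{equation}\label{eq:table}
 E_P=E_0+\sum_{\kappa=1}^K\sum_{v=1}^Nc_{\kappa,v}(P)Z_{\kappa,v},\qquad0\le c_{\kappa,v}(P)\le d,
\end{equation}
where $E_0$ belongs to the initial route and unused $Z_{\kappa,v}$ are zero. For fixed $\kappa$, the supports are at least $c$ apart. The coefficient $c_{\kappa,v}(P)$ is zero if $v\notin P$, and otherwise depends only on the part of $P$ up to $v$.

\paragraph{The model.}
Take $a=\tanh6\ell$ and write $w=\tanh s$. Then $w_0=\tanh3\ell$ and $1+q=a\coth2s$. Assign to vertex $v\le N$ the coordinate $s_v=\ell+v/\ell$ and the corresponding value $q_v\in[e^{-8\ell},\frac12]$. Put $Z_\kappa=\sum_vZ_{\kappa,v}$.

Since the supports are separated, there is a smooth $z_\kappa:\R^d\to[e^{-8\ell},\frac12]$ that equals $q_v$ near the support of $Z_{\kappa,v}$. We may take it to have gradient $O(1)$ and to be constant outside a compact set. Let $\eta'=e^{-C_1\ell}$, with $C_1$ fixed below, and let $\eta=\eta'e^{-9\ell}$.

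For each color use two pairs, with nodes of a small constant mass $\mu_0$. Their laws have densities $1/(2a)\pm\varphi_{Y_\kappa}$. At their first nodes the model densities are $z_\kappa+\eta Z_\kappa$ and $z_\kappa$, respectively. At their second nodes the model density is one.

Two further nodes share the remaining mass equally and have target density one. The map
\[
 (q',q'')\mapsto\bigl(q'+q'',\,k(1,q')+k(1,q'')\bigr)
\]
is a local diffeomorphism at $(\frac32,\frac12)$. For small $\mu_0$, we can thus choose their model densities smoothly in $\theta$ so that $q_\theta$ is normalized and so that $F=\mathrm{const}+\mu_0\eta\eta'E_0$ when all $Y_\kappa=0$. The model is now fixed, and its scores are at most $e^{C\ell}$.

For general $Y_\kappa$, put $R_\kappa(q)=\int k(1-\tau,q)\varphi_{Y_\kappa}\dd\tau$. Then
\[
 F=\mathrm{const}+\mu_0\eta\eta'E_0+\mu_0\sum_\kappa\bigl[R_\kappa(z_\kappa+\eta Z_\kappa)-R_\kappa(z_\kappa)\bigr].
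\]
Suppose that $|\varphi_{Y_\kappa}|\le1/(4a)$ and $R_\kappa'(q_v)=\eta'c_{\kappa,v}(P)$ for all $\kappa,v$. Then the laws are regular and $|R_\kappa''(q)|\le1/q$. Each bracket vanishes off the support of $Z_\kappa$, and $z_\kappa$ is locally constant near that support. Taylor's theorem and~\eqref{eq:table} give
\begin{equation}\label{eq:simulate}
 F=\mathrm{const}+\mu_0\eta\eta'\bigl(E_P+O(e^{-\ell})\bigr)\quad\text{in }C^1(\R^d).
\end{equation}

\paragraph{Exposed vertices.}
Record a query $q$ at a first node as $w(q)$, and at a second node as $-w(q)$. Each sweep records $4K$ points $\tanh s'\in(-w_0,w_0)$. Let $B=\prod\tanh^n(s-s')$ over all recorded points. As a function of $w$, this is a Blaschke product. Call $v$ \emph{exposed} if $|B|<e^{-\ell}$ at $s_v$.

The grid has spacing $1/\ell$, and $\log|\tanh s|$ is integrable on $\R$. Separating the two nearest grid points and comparing the rest with the integral gives, for every $s'$,
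\[
 \sum_v\min\{\ell,-n\log|\tanh(s_v-s')|\}\le C\ell.
\]
Hence $T$ sweeps expose at most $CT$ vertices. Assume $T\le c\ell^2$, so that at most $c_0N$ are exposed.

If the answered sweeps have not exposed $v$, consider
\[
 Y=B\,\tanh(s-s_v)\prod_{u\ne v}\tanh^2(s-s_u).
\]
Adding a multiple of $Y$ to $Y_\kappa$ preserves all previous answers and every $R_\kappa'(q_u)$ with $u\ne v$. At $s_v$, the modulus of $B$, the last product, and the prefactor in Lemma~\ref{lem:perturb} are each at least $e^{-C\ell}$. Also $|\mathrm ds/\mathrm dq|\ge1$ there. Thus adding $Y$ changes $R_\kappa'(q_v)$ by at least $e^{-C\ell}$ in modulus.

On the other hand, $Y$ is a Blaschke product with $O(N)$ zeros of modulus at most $w_0$. Its $C^2$ norm on the circle is at most $e^{C\ell}$. We can therefore set $R_\kappa'(q_v)$ to any value in $[0,\eta'd]$ while changing the density by at most $\eta'e^{C\ell}$. For large $C_1$, doing this once for every $v$ keeps $|\varphi_{Y_\kappa}|\le1/(4a)$.

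\paragraph{The adversary.}
Let $X$ be the component with more than $N/2$ vertices that remains in the cubic graph after deleting the exposed vertices. Maintain a route $P$ disjoint from $X$ whose last vertex is adjacent to $X$. Initially $P=(v_1,\ldots,v_8)$ and all $Y_\kappa=0$. The route will only be extended inside $X$, so the coefficients of vertices outside $X$ are final.

Before answering a sweep, process one at a time the vertices $v$ that it would newly expose. If $v\in X$, let $X'$ be the large component of $X\setminus\{v\}$. If the end of $P$ is adjacent to $X'$, keep $P$. Otherwise it is adjacent to $v$ or to another component of $X\setminus\{v\}$. In that case extend $P$ to $v$ inside $X\setminus X'$, and note that $v$ is adjacent to $X'$. Replace $X$ by $X'$. Now $v\notin X$ in every case, and we set $R_\kappa'(q_v)=\eta'c_{\kappa,v}(P)$ for all $\kappa$. Once these vertices are processed, answer the sweep.

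After $T$ sweeps, $X$ still contains two vertices at distance greater than ten. Extend $P$ inside $X$ to either one, and set the coefficients of all unexposed vertices accordingly. This gives two objectives satisfying~\eqref{eq:simulate}, with identical answers and disjoint end zones. Apply Lemma~\ref{lem:finite} to each pair. For all large $m$, both objectives are realized by $m$ equally weighted targets, with the same answers, with $\bar p=1$, and with~\eqref{eq:simulate} still valid.

Both objectives are smooth and constant outside a compact set, where they exceed $F(\theta_0)$. Assumption~\ref{ass:model} therefore holds. For large $\ell$, the condition $F(\theta)\le F(\theta_0)$ implies $E_P(\theta)<-1$. By~\eqref{eq:valley} and~\eqref{eq:simulate}, the two instances have no common $\eps$-solution when $\eps\le e^{-C\ell}$.

Finally, rescale $\theta$ by $e^{C\ell}$ to make all scores at most one. This changes only the constant in the last exponent. Choosing $\ell$ proportional to $\log(1/\eps)$ proves the theorem.\qed

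{\small
\begin{thebibliography}{99}\setlength{\itemsep}{0pt}
\bibitem[Absil et al.(2005)]{absil} P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16, 2005.
\bibitem[Barzilai and Ben-Tal(1982)]{barzilai} J. Barzilai and A. Ben-Tal. Nonpolynomial and inverse interpolation for line search: synthesis and convergence rates. \emph{SIAM J. Numer. Anal.} 19, 1982.
\bibitem[Birgin et al.(2017)]{birgin} E. Birgin, J. Gardenghi, J. Mart\'inez, S. Santos, and Ph. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. \emph{Math. Program.} 163, 2017.
\bibitem[Bollob\'as(1988)]{bollobas} B. Bollob\'as. The isoperimetric number of random regular graphs. \emph{European J. Combin.} 9, 1988.
\bibitem[Brent et al.(1973)]{brent} R. Brent, S. Winograd, and P. Wolfe. Optimal iterative processes for root-finding. \emph{Numer. Math.} 20, 1973.
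\bibitem[Carmon et al.(2020)]{carmon} Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.} 184, 2020.
\bibitem[Carter(1991)]{carter} R. Carter. On the global convergence of trust region algorithms using inexact gradient information. \emph{SIAM J. Numer. Anal.} 28, 1991.
\bibitem[Cassel(2020)]{cassel} S. Cassel. Self-accelerating root search and optimisation methods based on rational interpolation. arXiv:2008.04338.
\bibitem[Doikov and Nesterov(2022)]{doikov} N. Doikov and Yu. Nesterov. Local convergence of tensor methods. \emph{Math. Program.} 193, 2022.
\bibitem[Faust and Fawzi(2023)]{faust} O. Faust and H. Fawzi. Rational approximations of operator monotone and operator convex functions. arXiv:2305.12405.
\bibitem[Griewank and Toint(1982)]{griewank} A. Griewank and Ph. Toint. Partitioned variable metric updates for large structured optimization problems. \emph{Numer. Math.} 39, 1982.
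\bibitem[Hirsch et al.(1989)]{hirsch} M. Hirsch, C. Papadimitriou, and S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. \emph{J. Complexity} 5, 1989.
\bibitem[Jadbabaie et al.(2020)]{jadbabaie} A. Jadbabaie, A. Makur, and D. Shah. Gradient-based empirical risk minimization using local polynomial regression. arXiv:2011.02522.
\bibitem[Kane(2015)]{kane} D. Kane. Small designs for path-connected spaces and path-connected homogeneous spaces. \emph{Trans. Amer. Math. Soc.} 367, 2015. Numbering as in arXiv:1112.4900.
\bibitem[Llewellyn et al.(1989)]{llewellyn} D. Llewellyn, C. Tovey, and M. Trick. Local optimization on graphs. \emph{Discrete Appl. Math.} 23, 1989.
\bibitem[\L{}ojasiewicz(1965)]{loj} S. \L{}ojasiewicz. \emph{Ensembles semi-analytiques}. IHES notes, 1965.
\bibitem[Newman(1964)]{newman} D. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.} 11, 1964.
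\bibitem[Tamir(1976)]{tamir} A. Tamir. Line search techniques based on interpolating polynomials using function values only. \emph{Management Sci.} 22, 1976.
\bibitem[Tang et al.(2026)]{tang} D. Tang, P. Li, and X. Zhang. Calibrated $\alpha$-barycenters for multiobjective $f$-divergence optimization. arXiv:2610.16819.
\bibitem[Vavasis(1993)]{vavasis} S. Vavasis. Black-box complexity of local minimization. \emph{SIAM J. Optim.} 3, 1993.
\bibitem[Vedaldi and Zisserman(2012)]{vedaldi} A. Vedaldi and A. Zisserman. Efficient additive kernels via explicit feature maps. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 34, 2012.
\bibitem[Welzel et al.(2025)]{welzel} K. Welzel, Y. Liu, R. Hauser, and C. Cartis. Local convergence of adaptively regularized tensor methods. arXiv:2510.25643.
\bibitem[Wu et al.(2026)]{wu} W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Matching upper and lower bounds for higher-order nonconvex finite-sum optimization. arXiv:2609.28202.
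\end{thebibliography}}

\end{document}
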